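\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\operatorname{supp}}
\newcommand{\aff}{\operatorname{aff}}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{On the Diameter of a Chain of 3-Sums of Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diameters of Chains of 3-Sums}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The 2-sum and the 3-sum join two polyhedra by one and by two linking equations. Borgwardt, Grewe and Lee bounded the combinatorial diameter of a 2-sum in terms of its summands and left open a polynomial bound for the 3-sum. We give such a bound, for any fixed number of linking equations, in terms of the diameters of slices of the summands.

Our main result is that the 3-sum can be iterated along a path of arbitrary length at polynomial total cost, provided that the faces of dimension at most five of the summands have boundedly many facets. The polynomial Hirsch conjecture follows for staircase linear programs with two linking equations between consecutive stages, when the stages have bounded size or are generalized networks. The number of stages and all coefficients are arbitrary.
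\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{(combinatorial) diameter} $d(P)$ of a pointed polyhedron $P$ is the diameter of the graph formed by its vertices and bounded edges. The polynomial Hirsch conjecture asserts that $d(P)$ is bounded by a polynomial in the number $f$ of facets. If it fails, no pivot rule makes the simplex method polynomial.

Hirsch's original bound $f-\dim P$ is false \cite{kw,santos}. The general upper bounds are quasi-polynomial, from Kalai and Kleitman \cite{kk} to the recent refinement of Liu, Ge and Ye \cite{lgy}. A polynomial bound holds for the circuit diameter \cite{natura}, but circuit walks may leave the edges. For edge walks, polynomial bounds are known for special classes. One class is given by integral matrices with small subdeterminants \cite{bdehn,dh}. Another, due to Kalai \cite{kalai}, consists of the polyhedra in which every $j$-dimensional face has $O(j)$ facets. It contains the generalized network-flow polyhedra.

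Borgwardt, Grewe and Lee \cite{bgl1,bgl2} proposed to bound diameters by decomposing the constraint matrix. Their motivations were Seymour's decomposition theorem \cite{seymour} and staircase linear programs, in which each stage of a planning problem shares a few constraints with the next. They proved a quadratic bound for one 2-sum. For one 3-sum they bounded the distance between special pairs of vertices, and they left a general polynomial bound open \cite{bgl2}.

We first bound the diameter of one 3-sum by $O(D^4)$, where $D$ bounds the diameters of certain slices of the summands (Theorem \ref{thm:sum}). A bound for one sum says little about a staircase program, however. With $N$ stages there are $\log_2 N$ levels of sums even in a balanced decomposition, and a polynomial loss at each level is already quasi-polynomial. Our main result, Theorem \ref{thm:chain}, avoids this loss. A chain of 3-sums with $N$ summands and $n$ variables has diameter at most
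\[
(D+2)^2\, n^8\, N^{O(\log q)},
\]
where $q$ bounds the number of facets of the faces of dimension at most five of the summands.

This bound is polynomial in $n$ when the stages have bounded size, and when they are generalized networks of any size. It is also polynomial for every system $Ax=c$, $x\ge0$ in which the nonzeros of each column lie in three consecutive rows (Corollary \ref{cor:staircase}). To our knowledge, no polynomial bound was known for these classes. Their coefficients are arbitrary reals, so subdeterminant bounds do not apply. Kalai's condition fails too. For instance, any $N$-gon $\{z : \ell_i(z)\ge0,\ 1\le i\le N\}$ in the positive quadrant is such a chain: stage $i$ holds a copy of $z$ and the slack of $\ell_i$, and the links equate the copies.

The results have two limitations. First, $D$ is not the parameter of \cite{bgl2}. It refers also to faces of the summands and to slices by linear combinations of the linking rows. Second, we do not obtain a polynomial bound for long chains with three or more equations per link, or for arbitrary trees of 3-sums.

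\subsection{Outline}

The rest of Section \ref{sec:intro} fixes notation and introduces \emph{tracks}, which let a summand follow a straight line in the space of its linking values. Section \ref{sec:sum} treats a single sum and block-angular systems.

Section \ref{sec:chain} proves the main theorem. We merge tracks along a binary tree while ignoring all but $O(q)$ inequalities in each merge. The resulting points can be infeasible. But an ignored inequality that becomes tight turns a 3-sum into a 2-sum, and chains of 2-sums can be handled directly. Thus we pay for the ignored inequalities once, and not at each level. Section \ref{sec:outlook} lists open questions.

\subsection{Notation and Terminology}

Let $L=\{x : Ax=c\}$ and $P=\{x\in L: x\ge0\}$, and let $\pi$ be an affine map to $\R^k$, called the \emph{interface}. The \emph{fibers} of a set are its subsets on which $\pi$ takes a given value. For $x\in L$, not necessarily nonnegative, put
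\[
L(x):=\{y\in L:\s(y)\subseteq \s(x)\},\qquad \delta(x):=\dim L(x),
\]
\[
\nu(x):=\dim\{y\in L(x):\pi y=\pi x\}.
\]
Then $\delta(x)\le \nu(x)+k$. We call $x$ \emph{basic} if $\nu(x)=0$. For $x\in P$, the smallest face of $P$ containing $x$ has affine hull $L(x)$, and $x$ is basic exactly when it is a vertex of its fiber of $P$.

\begin{defi}
The \emph{slice diameter} $D(P,\pi)$ is the largest diameter of a polyhedron $F\cap\pi^{-1}(S)$, where $F$ is a face of $P$ (possibly $P$) and $S\subseteq\R^k$ is an affine subspace.
\end{defi}

\begin{defi}
For standard-form polyhedra $P,Q$ with interfaces $\pi,\pi'$ to $\R^k$, let
\[
P\oplus_{k+1}Q:=\{(x,y)\in P\times Q:\pi x=\pi' y\}.
\]
\end{defi}

For $k=1,2$, these are the row-reduced forms of the 2-sum and the 3-sum in \cite{bgl2}. Our $P$ and $Q$ are called $P_A$ and $Q_B$ there.

We use one observation repeatedly. If $G_1,\dots,G_m$ are faces and consecutive ones intersect, then a vertex of $G_1$ and a vertex of $G_m$ are at distance at most $\sum_i d(G_i)$. Every segment in a polyhedron lies in the smallest face containing its midpoint. So it suffices to find polygonal paths with few segments through faces of small diameter.

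We also need two known bounds. \emph{Larman's bound} \cite{larman}, in the form of \cite{ehrr}, states that a pointed polyhedron of dimension $j\ge1$ with at most $n$ facets has diameter at most $2^{j-1}n$. The second bound is Kalai's, and we recall his argument.

\begin{lem}[Kalai \cite{kalai}]\label{lem:kalai}
Let $\rho\ge2$ be an integer and $m=2\rho-1$. Let $P$ be a pointed polyhedron of dimension $p\ge1$ in which every face of dimension $j\ge1$ has at most $\rho j$ facets. Then $d(P)\le m\,p^{\,m\ln m}$.
\end{lem}

\begin{proof}
On a shortest path of length $d(P)$, take $2\rho$ vertices at spacing $\lfloor d(P)/m\rfloor$. At each of them choose $p$ facets with independent normals. There are at most $\rho p$ facets and there are $\rho m$ pairs of these vertices. By inclusion--exclusion, some pair shares at least $p/m$ chosen facets. That pair lies in a face $G$ of dimension at most $(1-1/m)p$, and $d(P)+1\le m(d(G)+1)$. Dimension zero is reached after at most $1+m\ln p$ repetitions.
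\qed
\end{proof}

\subsection{The Track of a Summand}

\begin{defi}
A \emph{track} from $u$ to $v$ is a polygonal path from $(0,u)$ to $(1,v)$ in $[0,1]\times L$ along which the first coordinate $t$ is nondecreasing and every point $(t,x)$ satisfies $\pi x=(1-t)\pi u+t\,\pi v$.
\end{defi}

The next construction uses jumps inside a fiber, as in \cite{bgl2}.

\begin{lem}\label{lem:track}
Let $u,v\in P$ be basic and let $D\ge D(P,\pi)$. There is a track from $u$ to $v$ in $[0,1]\times P$ with at most $(D+2)^2$ segments on which $\nu\le1$. On the segments where $t$ increases, all points are basic.
\end{lem}

\begin{proof}
Two basic points of the same fiber are joined by at most $D$ edges of that fiber, and $\nu\le1$ on these edges. Call such a walk a \emph{jump}. If $\pi u=\pi v$, jump from $u$ to $v$ and then let $t$ run from $0$ to $1$.

Otherwise, let $S$ be the line through $\pi u$ and $\pi v$. Then $t$ is an affine function on $P'=P\cap\pi^{-1}(S)$. Each of $u,v$ lies on a face of $P'$ of dimension at most one. Hence both lie in a connected union of at most $D+2$ edges of $P'$, bounded or not. The $t$-ranges of those edges on which $t$ is not constant cover $[0,1]$, and all points of these edges are basic.

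Choose $0=t_0<\dots<t_m=1$, with $m\le D+2$, so that each $[t_{i-1},t_i]$ lies in the range of one such edge. Follow that edge over this interval, and insert a jump at each $t_i$. The number of segments is at most $(D+2)+(D+3)D\le(D+2)^2$.
\qed
\end{proof}

Several polygonal paths on which $t$ is nondecreasing from $0$ to $1$ can be \emph{synchronized}. We advance $t$ in all of them together. Whenever some of them have segments at the current constant value of $t$, we let these paths run through those segments one path after another. The combined path has at most as many segments as the given paths have in total. For tracks from Lemma \ref{lem:track}, at most one component is nonbasic at any moment.

\section{A Polynomial Diameter Bound for the 3-Sum}\label{sec:sum}

Synchronized tracks stay in faces of the sum whose fibers have dimension at most one. We first bound the diameters of these faces.

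\begin{lem}\label{lem:smallface}
Let $D$ bound the slice diameters of $P$ and $Q$. Let $G$ be a face of $P\oplus_{k+1}Q$ of dimension $j\ge1$ whose fibers under $(x,y)\mapsto\pi x$ have dimension at most one. Then $d(G)\le(4D+4)^{j-1}$.
\end{lem}

\begin{proof}
We use induction on $j$. The case $j=1$ is clear. Let $j\ge2$ and let $a,b$ be vertices of $G$. Choose an affine subspace $S\subseteq\pi(\aff G)$ containing $\pi a$ and $\pi b$ such that $\Pi=\aff G\cap\pi^{-1}(S)$ is a plane. If $\Pi$ misses the relative interior of $G$, then $a$ and $b$ lie in a common proper face, and induction applies.

Otherwise, $G\cap\Pi$ is two-dimensional, $a$ and $b$ are among its vertices, and each of its edges lies in a proper face of $G$. It suffices to show that it has at most $4D+4$ edges. Let $F$ and $F'$ be the smallest faces of $P$ and $Q$ that contain the projections of $G$. Then
\[
\Pi=\{(x,y)\in\aff F\times\aff F':\pi x=\pi' y\in S\}.
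\]
Since $S\subseteq\pi'(\aff F')$, the plane $\Pi$ projects onto $\aff F\cap\pi^{-1}(S)$. So $F\cap\pi^{-1}(S)$ has dimension at most two. Its diameter is at most $D$, so it has at most $2D+2$ facets. The same holds for $F'$. Thus $G\cap\Pi$ is cut out of $\Pi$ by at most $4D+4$ inequalities.
\qed
\end{proof}

\begin{thm}\label{thm:sum}
Let $D$ bound the slice diameters of $P$ and $Q$, and let $n$ be the total number of variables. Then
\[
d(P\oplus_{k+1}Q)\le 2(D+2)^2\min\{(4D+4)^k,\ 2^k n\}.
\]
In particular, $d(P\oplus_3Q)\le 32(D+2)^4$.
\end{thm}

\begin{proof}
Let $(u,u')$ and $(v,v')$ be vertices of the sum. All four components are basic. Synchronize the tracks from $u$ to $v$ and from $u'$ to $v'$ given by Lemma \ref{lem:track}. The resulting path lies in the sum and has at most $2(D+2)^2$ segments. Every point $(x,y)$ on it has $\nu(x)+\nu(y)\le1$. So every segment lies in a face with fibers of dimension at most one, and such a face has dimension at most $k+1$. Apply Lemma \ref{lem:smallface} or Larman's bound to these faces.
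\qed
\end{proof}

\subsection{Application to Block-Angular Systems}

The method extends to many summands that share $k$ variables or $k$ constraints.

\begin{thm}\label{thm:angular}
Fix $k$. Let $P_1,\dots,P_r$ have interfaces $\pi_i$ to $\R^k$, slice diameters at most $D$, and $n$ variables in total. Then both
\[
\Big\{x\in\prod_iP_i:\pi_1x^1=\dots=\pi_rx^r\Big\}
\quad\text{and}\quad
\Big\{x\in\prod_iP_i:\sum_i\pi_ix^i=0\Big\}
\]
have diameter $O\big((D+2)^2\,n\,r^{O(1)}\big)$, where the constants depend only on $k$.
\end{thm}

\begin{proof}
For vertices $u,v$, take a track from $u^i$ to $v^i$ for each $i$. In the first polyhedron, synchronization gives at most $r(D+2)^2$ segments in faces of dimension at most $k+1$, and Larman's bound applies.

In the second polyhedron, $\sum_i\delta(u^i)\le k$ and $\sum_i\delta(v^i)\le k$. Consider
\[
\Theta=\Big\{\theta\in[0,1]^r:\sum_i\theta_i(\pi_iv^i-\pi_iu^i)=0\Big\}.
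\]
On a $j$-dimensional face of $\Theta$, all but $j+k$ coordinates are fixed at $0$ or $1$. So this face has at most $2(j+k)$ facets. By Lemma \ref{lem:kalai}, an edge walk of length $r^{O(1)}$ leads from $\mathbf 0$ to $\mathbf 1$.

Along this walk, keep summand $i$ at a point of its track with parameter $\theta_i$. On each edge, the summands whose parameters change run through parts of their tracks, forwards or backwards, and we synchronize them. A summand whose parameter arrives at $0$ or $1$ finishes at $u^i$ or $v^i$. One edge of $\Theta$ then gives at most $(k+1)(D+2)^2$ segments, in faces of dimension at most $2k+(k+1)^2$. Larman's bound finishes the proof.
\qed
\end{proof}

\section{A Polynomial Diameter Bound for Chains of 3-Sums}\label{sec:chain}

\begin{defi}\label{def:chain}
Let $P_i=\{x^i\ge0:A_ix^i=c_i\}$, $1\le i\le N$, be polyhedra with at least one variable each, called \emph{stages}. Let $\alpha_i,\beta_i$ be affine maps to $\R^k$, with $\alpha_1=0$ and $\beta_N=0$. The associated \emph{chain of $(k+1)$-sums} is
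\[
R=\{x\in P_1\times\dots\times P_N:\ \beta_ix^i=\alpha_{i+1}x^{i+1}\text{ for }1\le i<N\}.
\]
\end{defi}

A \emph{block} is an interval $X$ of stages. Let $L_X$ be the affine space defined by the equations of these stages and the links between them. Its interface $\pi_X$ consists of $\alpha$ of the first stage and $\beta$ of the last. We write $L_X(x)$, $\delta_X(x)$ and $\nu_X(x)$ accordingly.

If $Y\subseteq X$, restriction maps $L_X(x)$ into $L_Y(x^Y)$. So $\delta$ is subadditive over a partition into blocks. Also, the restriction of a basic point is basic, since a change inside $Y$ that preserves $\pi_Y$ affects nothing else. In particular, every restriction of a vertex of $R$ is basic.

Before the main theorem we prove five lemmas. The first settles $k=1$ for stages of small dimension. The others reduce $k=2$ to that case.

\subsection{Chains of 2-Sums}

\begin{lem}\label{lem:two}
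A chain of 2-sums with $n$ variables whose stages have dimension at most $w\ge1$ has diameter $O(4^wn^6)$.
\end{lem}

\begin{proof}
By Larman's bound, each stage has slice diameter at most $2^{w-1}n$. Given two vertices, synchronize the tracks of all stages. This gives $O(4^wn^3)$ segments. The interface of a stage maps to $\R^2$, so each segment lies in a face that is a chain with stages of dimension at most three. It remains to show that such a chain has diameter $O(n^3)$. Let $n_i$ be the number of variables of stage $i$. Let $R_i$ be the polyhedron of the first $i$ stages and the links between them, with interface $\beta_i$.

\smallskip\noindent\emph{Claim.} From any basic point of $R_i$, the value of $\beta_i$ can be moved strictly monotonically to any $\gamma\in\beta_i(R_i)$, along a path of basic points with $O(n_1+\dots+n_i)$ segments.
\smallskip

We use induction on $i$, where $R_0$ is a point and $\beta_0=0$. Let $(x,y)\in R_{i-1}\times P_i$ be the starting point, and say $\gamma>\beta_iy$. Since $x$ is basic, $\beta_{i-1}$ is injective on the smallest face $E$ of $R_{i-1}$ containing $x$. The interval $I=\beta_{i-1}(E)$ is a band in the sense of \cite{bgl2}. The face of $R_i$ lying over $E$ is isomorphic to
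\[
K=\{y'\in P_i:\alpha_iy'\in I\},
\]
which has $O(n_i)$ edges. Increase $\beta_i$ strictly along edges of $K$. All points visited are basic. Either we reach $\gamma$, or we stop at a vertex $\bar y$ that maximizes $\beta_i$ on $K$, with $\beta_i\bar y<\gamma$.

In the second case, take a point of $R_i$ whose last component $y^*$ has $\beta_iy^*=\gamma$. Then $\alpha_iy^*\notin I$, say $\alpha_iy^*>\max I$. We must have $\alpha_i\bar y=\max I=:a_0$, since otherwise a small move towards $y^*$ would improve $\bar y$ within $K$. The function
\[
\varphi(a)=\max\{\beta_iy':y'\in P_i,\ \alpha_iy'=a\}
\]
is finite at $a_0$. Hence it is finite, concave and piecewise linear on $\alpha_i(P_i)$. Let $a_1\in(a_0,\alpha_iy^*]$ be the first value with $\varphi(a_1)=\gamma$. Then $\varphi$ is strictly increasing on $[a_0,a_1]$.

The maximizers over each linear piece of $\varphi$ form a face of $P_i$. Starting from $\bar y$, follow edges of these faces on which $\alpha_i$ increases, until it reaches $a_1$. This uses $O(n_i)$ edges, and $\beta_i$ increases strictly on each. By convexity $a_1\in\beta_{i-1}(R_{i-1})$. So by induction the first $i-1$ stages can follow from $a_0$ to $a_1$ through basic points. The combined points are basic: on their smallest faces, $\beta_i$ determines the last component, hence $\alpha_i$, hence the rest. We have added $O(n_i)$ segments, which proves the claim.

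Now let $u,v$ be vertices. For $i=N,\dots,1$, suppose that the current point agrees with $v$ after stage $i$ and is basic on the first $i-1$ stages. Move its $i$th component straight to $v^i$. This keeps $\beta_i$ constant. Let the first $i-1$ stages follow by the claim. The supposition then holds for $i-1$. Every point visited has $\delta\le1+3+1$. So $u$ and $v$ are joined by $O(n^2)$ segments in faces of dimension at most five, and Larman's bound gives $O(n^3)$.
\qed
\end{proof}

\subsection{Ignoring the Passive Stages}

From now on, $R$ is a chain of 3-sums, so $k=2$. It has $N\ge2$ stages and $n$ variables. Let $D$ bound the slice diameters $D(P_i,(\alpha_i,\beta_i))$. Let $q\ge2$ bound the number of facets of every face of dimension at most five of every $P_i$. Put $h=\lceil\log_2N\rceil$.

\begin{defi}
Let $X$ be a block and $x\in L_X$.
\begin{itemize}
\item A stage $i\in X$ is \emph{passive} at $x$ if $\alpha_i$ is injective on $\{y^i:y\in L_X(x)\}$. Otherwise it is \emph{active}.
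\item The point $x$ is \emph{admissible} if $x^i\ge0$ for every active stage $i$.
\item The point $x$ is \emph{pinched} at $i\in X$ if $\{\alpha_iy^i:y\in L_X(x)\}$ lies in a line. It is \emph{pinched} if this holds for some $i$.
\end{itemize}
\end{defi}

Passive stages stay passive, and pinches persist, when the support shrinks or the point is extended to a larger block. In particular, if admissible points of two adjacent blocks agree on their link, then their concatenation is admissible.

\begin{lem}\label{lem:passive}
Let $X$ be a block.
\begin{enumerate}
\item[(i)] At most $\delta_X(x)$ stages are active at $x\in L_X$.
\item[(ii)] Let $[a,b]\subseteq L_X$ consist of admissible points, with $a\ge0$ and $b\not\ge0$. Then the last nonnegative point $e$ of $[a,b]$ is pinched.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $i$ is active, then $L_X(x)$ has a direction $g$ with $g^i\ne0$ along which $\alpha_i$ is constant. Setting $g$ to zero on the stages before $i$ gives another direction of $L_X(x)$. For different active stages, these directions begin at different stages. So they are linearly independent.

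(ii) Choose $y\in(e,b]$ close to $e$. Then $\s(e)\subseteq\s(y)$, and some coordinate $j$ has $e_j=0>y_j$. Since $y$ is admissible, the stage $i$ of this coordinate is passive at $y$. So there is an affine function $\psi:\R^2\to\R$ with $z_j=\psi(\alpha_iz^i)$ for all $z\in L_X(y)$. It is not constant, since $e_j\ne y_j$. For $z\in L_X(e)$, the value $\alpha_iz^i$ lies on the line $\psi=0$.
\qed
\end{proof}

Fix vertices $u,v$ of $R$. Fix also a binary tree of blocks of height at most $h$, obtained by repeatedly halving $\{1,\dots,N\}$. Its leaves are the stages. We construct simultaneous tracks for all its nodes.

\begin{lem}\label{lem:hierarchy}
There is a polygonal path $\tau\mapsto\big(t,(y_X)_X\big)$, with $y_X\in L_X$ for each node $X$, that has at most
\[
M:=N(D+2)^2(12q)^{11h}
\]
segments and the following properties.
\begin{enumerate}
\item[(a)] For each $X$, the pair $(t,y_X)$ runs along a track from $u^X$ to $v^X$.
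\item[(b)] Each $y_X$ is admissible and has $\delta_X(y_X)\le5$. If $X$ is a leaf, then $y_X\ge0$.
\item[(c)] If $X$ has children $Y,Z$ and $y_X^-:=(y_Y,y_Z)$, then all points of $[y_X^-,y_X]$ are admissible and have $\delta_X\le10$.
\item[(d)] For $i\in X$, the point $y_X^i$ lies in the affine hull of a face of $P_i$ of dimension at most five.
\end{enumerate}
\end{lem}

\begin{proof}
We construct such a path for the subtree below each node. For a leaf, use Lemma \ref{lem:track}. The interface maps to $\R^4$, so $\nu\le1$ gives $\delta\le5$.

Let $X$ have children $Y,Z$. Synchronize the paths of their subtrees. By (a), $y_X^-$ lies in $L_X$ and runs along a track from $u^X$ to $v^X$. We replace each segment $\sigma$ of the synchronized path by at most $(12q)^{11}$ segments on which $y_X$ is defined as well. The bound $M$ then follows.

\smallskip\noindent\emph{The cell of a segment.} Let $y_X^-$ run from $p$ to $p'$ on $\sigma$. Let $z$ be a point of maximal support on $[p,p']$, and set
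\[
C_\sigma=\{y\in L_X(z): y^i\ge0\text{ for every stage $i$ that is active at }z\}.
\]
By (b), $\delta_X(z)\le10$. All points of $C_\sigma$ are admissible and have $\delta_X\le10$. They satisfy (d) because $z$ does. All but finitely many points of $[p,p']$, or all of them if $p=p'$, have the support of $z$. They are admissible, so $[p,p']\subseteq C_\sigma$.

By Lemma \ref{lem:passive}(i), at most ten stages are active at $z$. By (d), nonnegativity of each of them amounts to at most $q$ inequalities on $L_X(z)$. So $C_\sigma$ is cut out of $L_X(z)$ by at most $10q$ inequalities.

The fibers of $C_\sigma$ are pointed. Indeed, the direction of a line in a fiber vanishes on the active stages and keeps $\alpha$ of the first stage constant. Going from left to right, it then vanishes on each passive stage too.

\smallskip\noindent\emph{The breakpoints.} At a breakpoint with $y_X^-=p$, intersect $\{y\in L_X(p):\pi_Xy=\pi_Xp\}$ with the cells of the one or two adjacent segments. The result is a pointed polyhedron containing $p$. Choose a vertex $\hat p$ of it. As the intersection only adds sign constraints, $\hat p$ is basic. At the two ends of the path $p$ is itself basic, so there $\hat p=p$.

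\smallskip\noindent\emph{Reaching a vertex of a fiber.} The point $\hat p$ need not be a vertex of its fiber of $C_\sigma$. We move it to one by at most ten segments with $\nu_X\le1$. Let $y$ be a basic point of the fiber, and let $U$ be the affine hull of the smallest face of the fiber containing $y$. Suppose that $\dim U\ge1$. The equations ``coordinate $j$ is zero'', for $j\notin\s(y)$, together cut $U$ down to $\{y\}$. So some of them cut $U$ down to a line, and $\nu_X\le1$ on this line. Follow it to an endpoint of its intersection with $C_\sigma$. There a coordinate that is not constant on the line vanishes. The new point is basic and lies in a smaller face, so we can repeat.

\smallskip\noindent\emph{Crossing the cell.} Consider
\[
\widetilde C=\{(s,y)\in[0,1]\times C_\sigma:\ \pi_Xy=\pi_X((1-s)p+sp')\}.
\]
This polyhedron is pointed, has dimension at most $11$, and has at most $10q+2$ facets. So it has at most $(10q+2)^{11}$ vertices. On its edges, $\nu_X(y)\le1$. By the previous step, $(0,\hat p)$ and $(1,\hat p')$ are joined to vertices of its faces $s=0$ and $s=1$. Join these two vertices by a simple edge path that first increases $s$ to $1$ and then stays in the face $s=1$.

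Altogether we obtain a path from $(0,\hat p)$ to $(1,\hat p')$ with $s$ nondecreasing and at most $20+(10q+2)^{11}\le(12q)^{11}$ segments. Let $y_X$ follow it, while $t$ and the points of all lower nodes follow $\sigma$ with parameter $s$. Then (a) holds, and $\delta_X(y_X)\le\nu_X(y_X)+4\le5$. The remaining assertions hold because $y_X^-$ and $y_X$ both lie in $C_\sigma$.
\qed
\end{proof}

\subsection{Restoring Feasibility}

\begin{defi}
A face $F$ of $R$ is \emph{thin} if the stages can be partitioned into blocks such that, for each block with first stage $i$, the set $\{\alpha_ix^i:x\in F\}$ lies in a line and the projection of $F$ to the block has dimension at most $40h+30$.
\end{defi}

A thin face $F$ is a chain of 2-sums. As its stages, take the nonnegative parts of the projections of $\aff F$ to the blocks. The values on the two sides of a link between blocks lie on one line, so one equation suffices to match them. Lemma \ref{lem:two} gives
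\begin{equation}\label{eq:thin}
d(F)=O(2^{80h}n^6).
\end{equation}

Fix a moment $\tau$ on the path of Lemma \ref{lem:hierarchy}. Call a node $X$ \emph{feasible} if $y_X\ge0$.

\begin{defi}
A \emph{configuration} at $\tau$ is a set $\mathcal S$ of pairwise disjoint non-leaf nodes, with a nonnegative point $e_X\in[y_X^-,y_X]$ for each $X\in\mathcal S$, such that every node that contains no member of $\mathcal S$ is feasible.
\end{defi}

The members of $\mathcal S$ and the maximal nodes disjoint from them partition the stages. We call these nodes the \emph{parts}. The \emph{point} of the configuration uses $e_X$ on the members and $y_X$ on the other parts. It is nonnegative, and it satisfies all links by Lemma \ref{lem:hierarchy}(a). So it lies in $R$.

\begin{lem}\label{lem:thin}
If all but at most one of the points $e_X$ are pinched, then the smallest face of $R$ containing the point of the configuration is thin.
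\end{lem}

\begin{proof}
Start a block at stage $1$. In each pinched member, start a block at one stage where it is pinched. An interval of stages is the union of at most $2h$ maximal nodes contained in it. So at most $2h$ parts lie before the first member, between consecutive members, or after the last member. Each of our blocks therefore meets at most $4h+3$ parts. Every part has $\delta\le10$ by Lemma \ref{lem:hierarchy}(b) and (c).
\qed
\end{proof}

The \emph{canonical} configuration at $\tau$ has as its members the inclusion-minimal infeasible nodes. These are not leaves, and they have $y_X^-\ge0$. We let $e_X$ be the last nonnegative point of $[y_X^-,y_X]$, which is pinched by Lemma \ref{lem:passive}(ii). Let $x(\tau)$ be the point of this configuration. It equals $u$ at the start of the path and $v$ at the end. It need not be continuous in $\tau$, and the next lemma bridges its jumps.

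\begin{lem}\label{lem:bridge}
Consider a configuration at $\tau$ in which every $e_X$ is pinched. Its point is joined to $x(\tau)$ by at most $N$ segments, each lying in a thin face.
\end{lem}

\begin{proof}
Treat the members one at a time, as follows. If the member $X$ is infeasible, then it is a minimal infeasible node, because its proper descendants contain no member. Slide $e_X$ to the last nonnegative point of $[y_X^-,y_X]$, and keep $X$ as a finished member.

If $X$ is feasible, slide $e_X$ to $y_X$ and remove $X$ from $\mathcal S$. If $X$ is the root or its sibling contains a member, we again have a configuration. Otherwise, add the parent $X'$ to $\mathcal S$ with $e_{X'}=y_{X'}^-$, and treat $X'$ next. These changes of $\mathcal S$ do not move the point of the configuration.

Only the member being treated can fail to be pinched. So each slide lies in a thin face by Lemma \ref{lem:thin}. Each of the $N-1$ non-leaf nodes is treated at most once. At the end, all members are minimal infeasible nodes. Every minimal infeasible node contains a member, and so it is one. Hence we have reached the canonical configuration.
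\qed
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:chain}
There is an absolute constant $C$ with the following property. Let $R$ be a chain of 3-sums with $N\ge2$ stages and $n$ variables. Suppose that every stage has slice diameter at most $D$, and that its faces of dimension at most five have at most $q\ge2$ facets. Then
\[
d(R)\le(D+2)^2\,n^8\,N^{C\log_2q}.
\]
\end{thm}

\begin{proof}
Take the path of Lemma \ref{lem:hierarchy} for two vertices $u,v$. On each of its at most $M$ segments, consider the coordinates of all $y_X$ and, for non-leaf nodes $X$, the determinants
\[
\Delta^X_{jl}=(y_X^-)_j\,(y_X)_l-(y_X^-)_l\,(y_X)_j .
\]
These are $O(hn^2)$ polynomials in $\tau$ of degree at most two. Cut the segment at the roots of those that do not vanish identically. In total we get $O(hn^2M)$ open intervals on which all their signs are constant.

Let $J$ be one of these intervals. The set $\mathcal S$ of minimal infeasible nodes is constant on $J$. For $X\in\mathcal S$ and a coordinate $j$ with $(y_X)_j<0$, the point of $[y_X^-,y_X]$ at which coordinate $j$ vanishes has coordinates
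\[
\Delta^X_{jl}\big/\big((y_X^-)_j-(y_X)_j\big).
\]
This point equals $e_X$ exactly when it is nonnegative, and that is so for at least one $j$. Therefore the support of $e_X$ is constant on $J$, and so is the support of $x(\tau)$. By Lemma \ref{lem:thin}, all $x(\tau)$ with $\tau\in J$ lie in one thin face $G_J$.

Let $\tau_0$ be an endpoint of $J$. Along a suitable sequence $\tau\to\tau_0$ in $J$, all the points $e_X$ converge. Their supports can only shrink in the limit, so the limits are pinched. Nodes that are feasible on $J$ are feasible at $\tau_0$. Thus the limits form a configuration at $\tau_0$, and its point lies in $G_J$. By Lemma \ref{lem:bridge}, at most $N$ thin faces connect this point to $x(\tau_0)$.

Doing this at both ends of every $J$, we connect $u$ to $v$ by $O(hn^2MN)$ thin faces in which consecutive ones intersect. By \eqref{eq:thin},
\[
d(R)=O\Big((D+2)^2\,n^8\,hN^2\,\big(2^{80}(12q)^{11}\big)^{h}\Big).
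\]
Since $h\le2\log_2N$ and $N,q\ge2$, the theorem follows.
\qed
\end{proof}

\subsection{Application to Staircase Linear Programs}

\begin{cor}\label{cor:staircase}
Let $R$ be given by $n$ nonnegative variables, split into $N\ge2$ nonempty stages, and by the real equations
\[
A_ix^i=c_i\quad(1\le i\le N),\qquad B_ix^i+B_i'x^{i+1}=b_i\quad(1\le i<N),
\]
where $B_i$ and $B_i'$ have two rows.
\begin{enumerate}
\item[(i)] If every stage has at most $s\ge2$ variables, then $d(R)\le2^{O(s)}N^{O(\log s)}$.
\item[(ii)] If every $A_i$ has at most two nonzeros per column, then $d(R)\le n^{O(1)}$.
\end{enumerate}
Moreover, $\{x\in\R^n:Ax=c,\ x\ge0\}$ has diameter $n^{O(1)}$ whenever the nonzeros of each column of $A$ lie in three consecutive rows.
\end{cor}

\begin{proof}
For (i), apply Theorem \ref{thm:chain} with $q=s$ and $D=2^s$.

For (ii), we recall why a $j$-dimensional face of a generalized network has at most $6j$ facets. Restrict $A_i$ to the support of the face, so that its kernel has dimension $j$. If a row has one nonzero, that coordinate vanishes on the kernel, and we delete it. If a row has two nonzeros, the two coordinates are proportional on the kernel, and we eliminate one of them. We also delete zero rows. These steps preserve the dimension of the kernel and leave at most two nonzeros per column.

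In the end, each of the $m'$ remaining rows has at least three nonzeros among the $n'$ remaining columns. So $3m'\le2n'$, and $j\ge n'-m'\ge n'/3$. The facet normals thus fall into at most $3j$ parallel classes, and each class gives at most two facets.

We may therefore take $q=30$. A face of dimension $j\ge1$ of a slice is an affine section of a face of the stage of dimension at most $j+4$. So it has at most $6(j+4)\le30j$ facets. Lemma \ref{lem:kalai} gives $D\le n^{O(1)}$, and Theorem \ref{thm:chain} applies.

For the last statement, delete the zero rows and group the at most $3n$ others into consecutive pairs, adding one zero row if needed. Each column meets at most two consecutive pairs. Assign it to a stage $i$ such that it meets only pairs $i-1$ and $i$. Give each empty stage a dummy variable fixed at zero. The pairs are now the links of a system as in (ii), with $O(n)$ variables.
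\qed
\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}

We bounded the diameter of a 3-sum, and of a sum with any fixed number of linking equations, by a polynomial in the slice diameters of the summands. We then showed that 3-sums can be chained at polynomial cost when the low-dimensional faces of the summands have few facets. The exponent in Theorem \ref{thm:chain} is large, and we made no attempt to reduce it.

Three questions remain. First, can the dependence on $q$ be removed, so that the diameter of every chain of 3-sums is polynomial in $n$ and $D$?

Second, what happens with three or more equations per link? A pinch still lowers the dimension of a link by one. But the stages of the resulting chain can have low-dimensional faces with many facets, which prevents us from repeating the argument.

Third, does Theorem \ref{thm:chain} extend from paths to trees? In a tree, a pinch may occur in a side branch and separate very little. An answer for trees and for all fixed numbers of linking equations would prove the polynomial Hirsch conjecture for constraint matrices of bounded branch-width.

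\end{document}
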